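# Which Linear Constraints Are Preserved in Approximation of Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a system of linear constraints on a group of indices of a real or complex tensor, and allow any number of further, free indices. It is proved that the terms of minimal canonical approximations inherit these constraints, for all such tensors and all ranks, if and only if the system is equivalent to one in which every equation involves summation in a single index. Sufficiency is a theorem of Tyrtyshnikov. For every other system there is a constrained tensor for which imposing the constraints on the approximation strictly increases the error. If such a system has a solution of rank one, then the loss of accuracy is not bounded by any constant factor, already for one suitably chosen size and rank.

**AMS subject classifications:** 15A69, 65F55, 14N07

**Key words:** Tensors, linear constraints, low rank approximation, canonical tensor decomposition, border rank, structured matrices.

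## 1. Introduction

Toeplitz, Hankel, symmetric and banded arrays are all described by linear equations on their entries, and it is useful to know when a best low rank approximation satisfies the same equations. Kronecker product approximations of block Toeplitz matrices were studied in [12], and two-level matrices with general linear constraints in [15]. Tyrtyshnikov [18] treated an arbitrary number of factors. He proved that if a tensor satisfies constraints with summation in one index, then so do the corresponding factors of any minimal approximation. Related facts are found in [4] for constrained least squares fitting and in [3] for rank and border rank.

Many structures tie several indices together. They are given by equations

$$\sum_{i_1,\dots,i_k}c_{i_1\dots i_k}\,A_{i_1\dots i_k\,j_1\dots j_l}=0\qquad\text{for all } j_1,\dots,j_l. \tag{1.1}$$

We call $j_1,\dots,j_l$ the *free* indices. Let $\mathbb F=\mathbb R$ or $\mathbb C$. A system of equations (1.1) says that $A\in M\otimes W$, where $M$ is a subspace of

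$$V=V_1\otimes\dots\otimes V_k,\qquad V_j=\mathbb F^{n_j},$$

and $W=W_1\otimes\dots\otimes W_l$, $l\ge0$, accounts for the free indices. Such a tensor will be called *constrained*. We say that $M$ is *separable* if $M=U_1\otimes\dots\otimes U_k$ for some subspaces $U_j\subset V_j$. These are exactly the systems covered by [18].

Let $\mathcal T_r$ be the set of sums of at most $r$ products of vectors in $V\otimes W$. With the Frobenius norm, put

$$d_r(A)=\inf_{B\in\mathcal T_r}\|A-B\|,\qquad d_r^M(A)=\inf_{B\in\mathcal T_r\cap(M\otimes W)}\|A-B\|.$$

In the second infimum only the sum $B$ is constrained, while its terms are arbitrary. As in [18], a tensor $A_r\in\mathcal T_r$ is a *minimal approximation* of rank $r$ if $\|A-A_r\|=d_r(A)$ and every element of $\mathcal T_{r-1}$ has a strictly larger error. It need not exist [8].

For nonseparable $M$ the known results point in both directions. A best rank-one approximation of a symmetric tensor can be chosen symmetric [1, 11]. Critical low rank approximations of a general tensor lie in a certain linear space that depends on the tensor [9]. On the other hand, direct sums may fail to be additive for border rank [16, 5] and for rank [17]. The rank of a symmetric tensor may also be smaller than its symmetric rank; see [14] for a small example and an account of Shitov's earlier ones. These exact problems were put into the common framework of rank preserving pairs in [2]. The counterexamples concern specially chosen subspaces and do not decide the matter for a given $M$.

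In this paper we decide it for every $M$. Let $W$ and $r$ be arbitrary, as they are in [18]. We prove in Theorem 4.3 that the conclusion of Tyrtyshnikov's theorem holds *if and only if* $M$ is separable. The answer is the same if we ask for just one minimal approximation with constrained terms, or only for the equality $d_r^M=d_r$ on constrained tensors. Moreover, if a nonseparable $M$ contains a tensor of rank one, then for some fixed $W$ and $r$ no estimate $d_r^M\le C\,d_r$ holds on constrained tensors. This applies even to the single equation $A_{12j_1\dots j_l}=A_{21j_1\dots j_l}$ with $n_1=n_2=2$.

The free indices are essential. Some nonseparable constraints cost nothing when there are at most two of them (see the end of Section 4). For the same reason our results give no new counterexamples to the conjectures of Comon and Strassen in their original form.

## 2. Constrained tensors of rank one

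Put $D=\dim V$. Let $\Sigma\subset V$ be the set of product tensors $a=a^1\otimes\dots\otimes a^k$, including zero, and let

$$X=\Sigma\cap M.$$

The set $\Sigma$ is defined by the vanishing of the $2\times2$ minors of the unfoldings. For $0\ne a\in\Sigma$, denote by $E_j(a)$ the subspace obtained by letting the $j$-th factor of $a$ run through $V_j$. If two nonzero product tensors have nonproportional factors in two directions, their sum has an unfolding of rank two. Hence

$$\operatorname{span}(a,g)\subset\Sigma\iff g\in E_j(a)\ \text{ for some } j. \tag{2.1}$$

In this section the words open, dense and irreducible refer to the Zariski topology on points over $\mathbb F$. Subspaces are irreducible, and so are polynomial images of irreducible sets. In particular, the product tensors of a separable subspace $U$ form an irreducible set spanning $U$. Therefore

$$\Sigma\cap U\ \text{ is not covered by finitely many proper subspaces of } U. \tag{2.2}$$

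**Lemma 2.1.** *For any subspace $M$, at least one of the following holds.*

(I) *There are separable subspaces $M_0,\dots,M_q\subset M$, none contained in another, such that $X=\Sigma\cap(M_0\cup\dots\cup M_q)$.*

(II) *There are linearly independent $a_1,\dots,a_Q\in X$, $Q\ge2$, and tensors $b_i$ with $\operatorname{span}(a_i,b_i)\subset\Sigma$ such that $m=b_1+\dots+b_Q$ belongs to $M$ but has no representation*

$$m=g_1+\dots+g_Q,\qquad \operatorname{span}(a_i,g_i)\subset X. \tag{2.3}$$

*Proof.* If $X=\{0\}$, then (I) holds. Otherwise let $Y$ be an irreducible component of $X$, and let $U_j$ be the span of the $j$-th factors of its nonzero elements. Call the direction $j$ *full* if replacing the $j$-th factor of a nonzero element of $Y$ by a vector of $U_j$ always gives an element of $Y$. If all directions are full, then $Y=\Sigma\cap(U_1\otimes\dots\otimes U_k)$. If this is so for every component, we have (I).

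Suppose then that for some $Y$ the directions $1,\dots,\kappa$, with $\kappa\ge1$, are not full and the others are full. Let $Y^\circ$ be the nonempty open set of points of $Y$ that lie in no other component. A subspace contained in $X$ and meeting $Y^\circ$ lies in $Y$, because it is irreducible.

Take a nonzero point of $Y^\circ$, and let $v$ be the product of its factors in the full directions ($v=1$ if there are none). Put

$$Y_1=\{y\in V_1\otimes\dots\otimes V_\kappa:\ y\otimes v\in Y\},\qquad L=\operatorname{span}Y_1.$$

Then $L\otimes v\subset M$. Let $\pi$ be the contraction in the full directions with a functional equal to $1$ at $v$. By fullness $\pi(Y)=Y_1$, so the algebraic set $Y_1$ is irreducible.

For $0\ne y\in Y_1$ and $j\le\kappa$, let $\Lambda_j(y)=E_j(y)\cap L$. Consider the map $\operatorname{End}(V_j)\to(V_1\otimes\dots\otimes V_\kappa)/L$ that applies an operator to $y$ in direction $j$. It depends linearly on $y$ and has rank $n_j-\dim\Lambda_j(y)$. Hence $\dim\Lambda_j(y)$ takes its least value $\lambda_j$ on a nonempty open set. Let $\Omega$ be the dense open set of nonzero $y\in Y_1$ such that $y\otimes v\in Y^\circ$ and $\dim\Lambda_j(y)=\lambda_j$ for all $j\le\kappa$. Since $\Lambda_j(y)\otimes v\subset X$, we have

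$$\Lambda_j(y)\subset Y_1,\qquad y\in\Omega. \tag{2.4}$$

Assume for definiteness that $\lambda_1$ is the largest of the $\lambda_j$. Write $y=u\otimes y'$ with $u\in V_1$, and $\Lambda_1(y)=H(y)\otimes y'$. Let $L'$ be the span of all the $y'$, and let $Q=\dim L'$. By density there are $y_1,\dots,y_Q\in\Omega$ such that the $y_i'$ form a basis of $L'$. We claim that

$$\dim L>Q\lambda_1. \tag{2.5}$$

Otherwise $L=\bigoplus_iH(y_i)\otimes y_i'$. By irreducibility, there is $y\in\Omega$ such that all $Q$ coordinates of $y'$ are nonzero. Then $H(y)\subset H(y_i)$ for every $i$, and these spaces coincide because they have equal dimensions. It follows that $L=U_1\otimes L'$. By (2.4), every linear map $V_1\to U_1$, applied in the first direction, takes $\Omega$ into $Y_1$. By density it takes $Y_1$ into $Y_1$. Thus the first direction is full, a contradiction.

By (2.5), the finitely many subspaces $\Lambda_{j_1}(y_1)+\dots+\Lambda_{j_Q}(y_Q)$ are proper in $L$. Choose $m_1\in L$ outside all of them and write $m_1=\sum_i u_i\otimes y_i'$. Set

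$$a_i=y_i\otimes v,\qquad b_i=u_i\otimes y_i'\otimes v,\qquad m=m_1\otimes v.$$

If (2.3) held, then $\operatorname{span}(a_i,g_i)\subset Y$, and so $\operatorname{span}(y_i,\pi g_i)\subset Y_1$. By (2.1), $\pi g_i\in\Lambda_{j_i}(y_i)$ for some $j_i$. As $m_1=\sum_i\pi g_i$, this contradicts the choice of $m_1$. Finally, $Q\ge2$, since for $Q=1$ we could take $g_1=b_1$ in (2.3). □

## 3. Constrained decompositions of tensors

We shall repeatedly use the observation behind [18, Theorem 2.1]. If $S$ is a subspace and the vectors $\eta_t$ of a space $H$ are linearly independent, then

$$\sum_t\xi_t\otimes\eta_t\in S\otimes H\quad\Longrightarrow\quad \xi_t\in S\ \text{ for all } t. \tag{3.1}$$

Consider case (II), and number $a_i,b_i$ by the residues $i\in\mathbb Z_Q$. Fix $n$ so large that

$$n\ge2Q+1,\qquad D\big((Q-1)^n+1\big)<Q^{n-1}. \tag{3.2}$$

For $p\in\mathbb Z_Q^n$ put $|p|=p_1+\dots+p_n\in\mathbb Z_Q$. A *line* is a set of $Q$ points obtained by fixing all coordinates but one. On a line, $|p|$ takes every value exactly once.

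Let $h_p\in\mathbb F^{nQ}$ consist of $n$ blocks of length $Q$, the $j$-th block being the unit vector with number $p_j$. These vectors are pairwise nonproportional. Put $y_p=h_p^{\otimes(n-1)}$.

**Lemma 3.1.** *The vectors $h_p$ have the following properties.*

1. *$\sum_pf(p)y_p=0$ if and only if $f$ has zero sum on every line.*
2. *For each $i$, the tensors $h_p^{\otimes(n-3)}$ with $|p|=i$ are linearly independent.*
3. *Every rank-one matrix in $S=\operatorname{span}\{h_p\otimes h_p\}$ is a multiple of some $h_p\otimes h_p$.*

*Proof.* Regard the entries of $h_p^{\otimes\mu}$ as functions of $p$. The nonzero ones are precisely the indicators of the sets obtained by prescribing at least one and at most $\mu$ coordinates. For $\mu=n-1$ these sets are the lines and certain disjoint unions of lines. This gives the first assertion.

For the second we may work over $\mathbb C$. We must show that the functions depending on at most $n-3$ coordinates span all functions on the set $|p|=i$. The characters $\omega^{\xi\cdot p}$, where $\omega$ is a primitive $Q$-th root of unity and $\xi\in\mathbb Z_Q^n$, span all functions. Since $n\ge2Q+1$, some residue $c$ occurs at least three times in $\xi$. On our set,

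$$\omega^{\xi\cdot p}=\omega^{ci}\,\omega^{\sum_j(\xi_j-c)p_j},$$

and the right-hand side depends on at most $n-3$ coordinates.

For the third, split a matrix in $S$ into $n^2$ blocks of order $Q$. The matrix is symmetric, its diagonal blocks are diagonal, and all its blocks have the same sum of entries. If it has rank one, it is a multiple of some $h\otimes h$, and each block of $h$ has at most one nonzero entry. Let $\alpha_j$ be the sum of the entries in the $j$-th block of $h$. All products $\alpha_j\alpha_{j'}$ are equal, and not all are zero. Hence the $\alpha_j$ are equal, and $h$ is a multiple of some $h_p$. □

Let $K_0$ be the countable field generated over $\mathbb Q$ by the entries of the $a_i$. Choose real numbers $w_p$, $p\in\mathbb Z_Q^n$, algebraically independent over $K_0$. Define product tensors and their sum by

$$z_p(s)=(w_pa_{|p|}+s\,b_{|p|})\otimes y_p,\qquad Z(s)=\sum_pz_p(s),$$

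and write $z_p=z_p(0)$. The $z_p$ are constrained. Independence of the $a_i$ and Lemma 3.1 show that

$$\text{the tensors } a_{|p|}\otimes h_p^{\otimes(n-3)},\ p\in\mathbb Z_Q^n,\ \text{ are linearly independent.} \tag{3.3}$$

**Lemma 3.2.** *In case (II) the tensor $Z(s)$ is constrained for every $s$. There is $\vartheta>0$ such that, for $s\neq0$, it has no decomposition $Z(s)=\sum_pz_p'$ into constrained product tensors with $\|z_p'-z_p\|\le\vartheta$ for all $p$.*

*Proof.* Let $\varphi$ be a functional vanishing on $M$. The function $p\mapsto\varphi(b_{|p|})$ has sum $\varphi(m)=0$ on every line. By Lemma 3.1, $(\varphi\otimes I)Z(s)=0$. Thus $Z(s)$ is constrained.

Suppose that a decomposition as in the statement exists, and write

$$z_p'=x_p\otimes h_{p,1}\otimes\dots\otimes h_{p,n-1},\qquad x_p\in X.$$

Up to scaling, the factors of a nonzero product tensor depend on it continuously. So we can choose $\vartheta$, independently of $s$, to guarantee two things. First, $h_{p,j}$ is not proportional to any $h_{p'}$ with $p'\ne p$. Second, by (3.3), deleting any two of the free directions from the $z_p'$ leaves a linearly independent family.

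The slices of $Z(s)$ in any two free directions $j\ne j'$ belong to $S$. By (3.1), $h_{p,j}\otimes h_{p,j'}\in S$, and by Lemma 3.1 each $h_{p,j}$ is proportional to $h_p$. After rescaling we have $z_p'=x_p\otimes y_p$.

Put $g(p)=x_p-w_pa_{|p|}\in M$. Then $\sum_p(g(p)-sb_{|p|})\otimes y_p=0$, and so

$$\sum_{p\in\ell}g(p)=sm\qquad\text{for every line }\ell. \tag{3.4}$$

By induction on the number of zero coordinates of $p$, every $g(p)$ is an integer combination of $sm$ and of the values of $g$ at the $(Q-1)^n$ points with no zero coordinate. Let $K$ be the field generated over $K_0$ by the entries of all the $g(p)$. Its transcendence degree over $K_0$ is therefore at most $D((Q-1)^n+1)$.

Call $p$ *exceptional* if $\operatorname{span}(a_{|p|},g(p))\not\subset\Sigma$. For such $p$, some $2\times2$ minor of an unfolding of $\tau a_{|p|}+g(p)$ is a nonzero polynomial in $\tau$ over $K$. It vanishes at $\tau=w_p$, so $w_p$ is algebraic over $K$. The $w_p$ are algebraically independent over $K_0$, and hence by (3.2) there are fewer than $Q^{n-1}$ exceptional points.

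Among $Q^{n-1}$ parallel lines there is thus one with no exceptional point. On this line $\operatorname{span}(a_{|p|},g(p))\subset X$. Dividing (3.4) by $s$ gives a representation (2.3), which is impossible. □

The next lemma will be needed in case (I). Its proof combines polynomial interpolation, used as in [6], with the well-known rank of the so-called W-tensor.

**Lemma 3.3.** *Let $M=M'\oplus M''$ and $X\subset M'\cup M''$, and let both $M'$ and $M''$ contain nonzero product tensors. Then some constrained tensor of rank $r$ is not a sum of $r$ constrained product tensors.*

*Proof.* Let $e_0,e_1$ be a basis of $\mathbb F^2$. Denote by $T_\mu$ and $T_\mu'$ the coefficients of $\tau$ and $\tau^{\mu-1}$ in $(e_0+\tau e_1)^{\otimes\mu}$.

For every scalar $c$, the rank of $T_\mu+ce_0^{\otimes\mu}$ is at least $\mu$. This is clear for $\mu=1$. For $\mu>1$, any decomposition has a term whose first factor $u$ is not a multiple of $e_0$. Contract the first direction with a functional equal to $1$ at $e_0$ and to $0$ at $u$. This removes a term and leaves $T_{\mu-1}+c'e_0^{\otimes(\mu-1)}$, so the bound follows by induction. By symmetry, $T_\mu'$ also has rank at least $\mu$.

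Take nonzero product tensors $a\in M'$ and $b\in M''$, and put $A=a\otimes T_\mu+b\otimes T_\mu'$. The two summands are the coefficients of $\tau$ and $\tau^{2k+\mu-1}$ in

$$(a^1+\tau^2b^1)\otimes\dots\otimes(a^k+\tau^2b^k)\otimes(e_0+\tau e_1)^{\otimes\mu}.$$

This polynomial has degree $2k+\mu$, and its values are product tensors. By interpolation, $A$ has rank at most $2k+\mu+1$.

In a decomposition of $A$ into constrained product tensors, the terms in $M'\otimes W$ add up to $a\otimes T_\mu$ and the others add up to $b\otimes T_\mu'$. So there are at least $2\mu$ terms. It remains to take $\mu=2k+2$. □

## 4. Constrained approximations of tensors

We begin with a known stability property of the decomposition by generalized eigenvectors [13]; quantitative results of this kind are given in [10]. A proof is included for completeness.

**Lemma 4.1.** *Let $z_p=g_p\otimes h_p$, $1\le p\le N$, where the $g_p$ are linearly independent and the $h_p$ are nonzero and pairwise nonproportional. Let $e_p$ be the unit vectors of $\mathbb F^N$. For every $\rho>0$ there is $\eta>0$ with the following property. If $z_p'=g_p'\otimes h_p'$, $c_p\in\mathbb F^N$ and*

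$$\Big\|\sum_{p=1}^Nz_p'\otimes c_p-\sum_{p=1}^Nz_p\otimes e_p\Big\|<\eta,$$

*then, after renumbering the terms and rescaling their factors, $\|z_p'-z_p\|\le\rho$ and $\|c_p-e_p\|\le\rho$.*

*Proof.* It suffices to show that if a sequence of such sums tends to $\sum z_p\otimes e_p$, then after renumbering and rescaling $z_p'\to z_p$ and $c_p\to e_p$.

Let $G,G',C$ be the matrices with columns $g_p,g_p',c_p$, and let $G^+$ be a left inverse of $G$. Choose functionals $\varphi,\psi$ such that all $\varphi(h_p)\ne0$ and the ratios $\psi(h_p)/\varphi(h_p)$ are distinct. Contraction with $\varphi$ gives

$$S_\varphi=G^+G'\operatorname{diag}(\varphi(h_p'))\,C^\top\to\operatorname{diag}(\varphi(h_p)),$$

and likewise for $\psi$. Hence the square matrices $G^+G'$, $\operatorname{diag}(\varphi(h_p'))$ and $C$ are eventually invertible, and

$$(S_\varphi^{-1}S_\psi)^\top=C\operatorname{diag}\Big(\frac{\psi(h_p')}{\varphi(h_p')}\Big)C^{-1}\to\operatorname{diag}\Big(\frac{\psi(h_p)}{\varphi(h_p)}\Big).$$

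The limit has simple eigenvalues. So the eigenvectors $c_p$ can be renumbered and rescaled to make $C\to I$. Since $[z_1',\dots,z_N']C^\top\to[z_1,\dots,z_N]$, we also get $z_p'\to z_p$. □

We now adjoin small rank-one slices to the tensor $Z(s)$. Adjoining such slices is a familiar way to control exact decompositions [17, 14]. Here it makes the local obstruction of Lemma 3.2 global, and it ensures that a minimal approximation exists.

**Theorem 4.1.** *In case (II) there are $W$ and $r$ such that, for every $C\ge1$, some $A\in M\otimes W$ has a minimal approximation of rank $r$ and satisfies*

$$d_r^M(A)>C\,d_r(A).$$

*In particular, no minimal approximation of $A$ of rank $r$ is constrained.*

*Proof.* Let $r=N=Q^n$, and take $z_p(s)$, $Z(s)$ and $\vartheta$ from Section 3. Add one more free direction, with orthonormal basis consisting of $e_*$ and the $e_p$, $p\in\mathbb Z_Q^n$.

By (3.3) the $z_p$ are linearly independent. Choose $\rho>0$ so small that, whenever $\|z_p'-z_p\|\le\rho$ and $\|c_p-e_p\|\le\rho$ for all $p$, both families $z_p'$ and $c_p$ are linearly independent and

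$$\Big\|\sum_p\beta_pz_p'-Z(0)\Big\|\le\rho\quad\Longrightarrow\quad\|\beta_pz_p'-z_p\|\le\vartheta\ \text{ for all }p. \tag{4.1}$$

This is possible because the left-hand inequality gives $\|\sum_p(\beta_p-1)z_p'\|\le(N+1)\rho$, and hence $\beta_p-1=O(\rho)$.

By (3.3), Lemma 4.1 applies to the $z_p$, with $h_p$ as the last factor. Let $\eta$ correspond to $\rho$. Fix $s\ne0$ so small that

$$\|Z(s)-Z(0)\|\le\rho,\qquad \sigma:=\Big(\sum_p\|z_p(s)-z_p\|^2\Big)^{1/2}<\frac{\eta}{C}.$$

Consider all families of constrained product tensors $z_p'$ with $\|z_p'-z_p\|\le\rho$. By (4.1) and Lemma 3.2, the span of such a family does not contain $Z(s)$. These families form a compact set, and each of them is linearly independent. Therefore the distance from $Z(s)$ to their spans is bounded below by some $\delta>0$. Put $\varepsilon=\delta/\eta$ and

$$A=Z(s)\otimes e_*+\varepsilon\sum_pz_p\otimes e_p.$$

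This tensor is constrained. Comparing it with $\sum_pz_p(s)\otimes(e_*+\varepsilon e_p)\in\mathcal T_N$, we find

$$d_N(A)\le\varepsilon\sigma<\delta/C. \tag{4.2}$$

Any $B\in\mathcal T_N$ can be written as $B=\sum_pz_p'\otimes(\beta_pe_*+\varepsilon c_p)$, with product tensors $z_p'$ and vectors $c_p\perp e_*$. Then

$$\|A-B\|^2=\Big\|Z(s)-\sum_p\beta_pz_p'\Big\|^2+\varepsilon^2\Big\|\sum_pz_p\otimes e_p-\sum_pz_p'\otimes c_p\Big\|^2. \tag{4.3}$$

Suppose that $\|A-B\|<\delta$. By Lemma 4.1 we may assume $\|z_p'-z_p\|\le\rho$ and $\|c_p-e_p\|\le\rho$. In particular the vectors $\beta_pe_*+\varepsilon c_p$ are linearly independent. If $B$ were constrained, then by (3.1) all the $z_p'$ would be constrained, and the first term of (4.3) would be at least $\delta^2$. Hence $d_N^M(A)\ge\delta$. Together with (4.2), this proves the inequality.

For all $B\in\mathcal T_N$ with $\|A-B\|<\delta$, the parameters $z_p'$ and $c_p$ just obtained lie in a compact set. The $\beta_p$ are bounded as well, by (4.3) and the independence of the $z_p'$ on that set. So $d_N(A)$ is attained. Moreover, no term of such a $B$ can be zero, so every element of $\mathcal T_{N-1}$ has error at least $\delta$. Thus a minimal approximation of rank $N$ exists. □

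In case (I) we use Schönhage's idea [16] of obtaining a large summand at the price of a few additional terms. It is realized here by the Coppersmith–Winograd identity [7], applied at several nearby points of $\Sigma$.

**Theorem 4.2.** *Assume that (I) holds, $X\ne\{0\}$ and $M$ is not separable. Then there are a constrained tensor $A$ with three free indices and a number $r$ such that*

$$d_r(A)=0<d_r^M(A).$$

*Proof.* By (2.2) there is a nonzero product tensor $a\in M_0$ outside $M_1,\dots,M_q$. Since $M$ is not separable, there is also $b\in M\setminus M_0$. Put

$$n=(q+1)D+1,\qquad r=D(n+2).$$

Let $f_1,\dots,f_D,e_1,\dots,e_n$ be a basis of $\mathbb F^{D+n}$. For $1\le\nu\le D$ and $1\le i\le n$ consider the matrices

$$S_{\nu0}=f_\nu\otimes f_\nu,\qquad S_{\nu i}=f_\nu\otimes e_i+e_i\otimes f_\nu,\qquad T=\sum_{i=1}^ne_i\otimes e_i.$$

They are linearly independent. Let $A$ be the tensor whose slices along the last index are the $r-D$ tensors $a\otimes S_{\nu i}$, $0\le i\le n$, followed by $b\otimes T$. It is constrained.

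To show that $d_r(A)=0$, introduce the rank-one matrices

$$R_{\nu0}=f_\nu^{\otimes2},\qquad R_{\nu i}=(f_\nu+\varepsilon e_i)^{\otimes2},\qquad R_{\nu,n+1}=\Big(f_\nu+\varepsilon^2\sum_{i=1}^ne_i\Big)^{\otimes2}.$$

Then $R_{\nu0}=S_{\nu0}$ and, as $\varepsilon\to0$,

$$\frac{R_{\nu i}-R_{\nu0}}{\varepsilon}\to S_{\nu i},\qquad \sum_{i=1}^n\frac{R_{\nu i}-R_{\nu0}}{\varepsilon^2}-\frac{R_{\nu,n+1}-R_{\nu0}}{\varepsilon^3}\to T.$$

Let $x_1,\dots,x_D$ be a basis of $V$ consisting of product tensors. Linear combinations of the $r$ product tensors $x_\nu\otimes R_{\nu i}$ approximate simultaneously all $x_\nu\otimes S_{\nu i}$ and all $x_\nu\otimes T$, and hence also $b\otimes T$. So the tensor with slices $x_\nu\otimes S_{\nu i}$ and $b\otimes T$ lies in the closure of $\mathcal T_r$. All the $x_\nu$ can be taken arbitrarily close to $a$, because each $V_j$ has a basis of vectors arbitrarily close to $a^j$. Hence $d_r(A)=0$.

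Now suppose that a constrained tensor

$$B=\sum_tx_t\otimes y_t\otimes c_t$$

with at most $r$ nonzero terms is sufficiently close to $A$. Here $x_t\in\Sigma$, and the $y_t$ are rank-one matrices. Let $F$ be the span of the $x_t\otimes y_t$, and let $G\subset F\cap(M\otimes W')$ be the span of the first $r-D$ slices of $B$, where $W'$ is the space of matrices.

The first $r-D$ slices of $A$ are linearly independent. They remain so modulo $M_i\otimes W'$ for each $i\ge1$, since $a\notin M_i$. These properties are stable under small perturbations. Consequently

$$\dim F/G\le D,\qquad G\cap(M_i\otimes W')=\{0\},\quad 1\le i\le q.$$

It follows that, for each $i\ge1$, the tensors $x_t\otimes y_t$ with $x_t\in M_i$ span a space of dimension at most $D$. The same bound holds for the images in $(V/M)\otimes W'$ of the tensors $x_t\otimes y_t$ with $x_t\notin M$, because $G$ is mapped to zero.

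If tensors $\xi_t\otimes y_t$ with $\xi_t\ne0$ span at most $D$ dimensions, then all these $y_t$ are linear combinations of at most $D$ of them. To see this, expand $\xi_t\otimes y_t$ in a basis selected from the family and contract with a functional equal to $1$ at $\xi_t$. By (I), each term with $x_t\notin M_0$ belongs to one of the $q+1$ groups considered above. Hence every linear combination of the $y_t$ with $x_t\notin M_0$ has rank at most $(q+1)D<n$.

Finally, contract the last slice of $B$ with a functional on $V$ that vanishes on $M_0$ and equals $1$ at $b$. The result is such a linear combination. It is also close to $T$, and so has rank at least $n$. This contradiction proves that $d_r^M(A)>0$. □

**Lemma 4.2.** *Assume that (I) holds and that every nonzero $A\in M$ has a minimal approximation of rank one lying in $M$. Then $M$ is the orthogonal direct sum of $M_0,\dots,M_q$.*

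*Proof.* A nonzero $A\in M$ orthogonal to $X$ would satisfy $\|A-x\|\ge\|A\|$ for all $x\in X$, contrary to the assumption. So $M=M_0+\dots+M_q$, and we may suppose $q\ge1$.

Let $P$ be the orthogonal projector onto $M_0=U_1\otimes\dots\otimes U_k$. Take $b\in X\setminus M_0$, and suppose that $Pb\ne0$. By (2.2) there is a product tensor $a\in M_0$ outside $M_1,\dots,M_q$ with $\langle a,b\rangle\ne0$. Put $A=a+\varepsilon(b-Pb)$ with a small $\varepsilon>0$.

The minimal rank-one approximations of $A$ are within $2\varepsilon\|b\|$ of $a$. One that lies in $M$ must therefore lie in $M_0$, and then it equals $PA=a$. In particular $a$ is the point of $E_j(a)$ nearest to $A$, so $b-Pb\perp E_j(a)$ for every $j$.

Choose $j$ with $b^j\notin U_j$. Let $u\ne0$ be the component of $b^j$ orthogonal to $U_j$, and replace the $j$-th factor of $a$ by $u$. The resulting tensor $a'\in E_j(a)$ is orthogonal to $M_0$, and

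$$\langle a',b-Pb\rangle=\langle a',b\rangle=\|u\|^2\prod_{i\ne j}\langle a^i,b^i\rangle\ne0.$$

This is a contradiction, and so $X\setminus M_0\perp M_0$. By (2.2), each $M_i$ with $i\ge1$ is spanned by its product tensors outside $M_0$. Hence $M_i\perp M_0$. The same argument applies with any $M_i$ in place of $M_0$. □

**Theorem 4.3.** *Let $M$ be any subspace of $V_1\otimes\dots\otimes V_k$ over $\mathbb R$ or $\mathbb C$. The following statements are equivalent, where (b)–(d) are required for all $W$, all $r$ and all $A\in M\otimes W$.*

(a) *$M$ is separable.*

(b) *In every $r$-term decomposition of every minimal approximation of $A$ of rank $r$, all terms are constrained.*

(c) *If $A$ has a minimal approximation of rank $r$, then it has one that is a sum of $r$ constrained product tensors.*

(d) *$d_r^M(A)=d_r(A)$.*

*If $M$ contains a tensor of rank one, they are also equivalent to the following.*

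(e) *For all $W$ and $r$ there is $C=C(M,W,r)$ such that $d_r^M(A)\le C\,d_r(A)$ for all $A\in M\otimes W$.*

*Proof.* The implication (a)⇒(b) is [18, Theorem 3.1]. We recall a short argument that also gives (d). For separable $M$, the orthogonal projector $P$ onto $M\otimes W$ maps $\mathcal T_r$ into itself, and

$$\|A-B\|^2=\|A-PB\|^2+\|B-PB\|^2.$$

This proves (d) and shows that a minimal approximation is constrained. Its rank is exactly $r$. Deleting any one direction from a decomposition with the least possible number of terms leaves linearly independent tensors [18, Lemma 2.2]. By (3.1) the $j$-th factors lie in $U_j$, which is (b).

The implications (b)⇒(c) and (d)⇒(e) are obvious. Now let $M$ be nonseparable, and apply Lemma 2.1. In case (II), Theorem 4.1 disproves (c), (d) and (e).

Consider case (I). If $X\ne\{0\}$, Theorem 4.2 disproves (d) and (e). If $X=\{0\}$, then $d_1^M(A)=\|A\|>d_1(A)$ for every nonzero $A\in M$, so (d) fails again.

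Finally, suppose that (c) holds in case (I). Nonzero tensors always have minimal approximations of rank one, so Lemma 4.2 gives $M=M_0\oplus\dots\oplus M_q$. Here $q\ge1$, as $M$ is not separable. Apply Lemma 3.3 with $M'=M_0$ and $M''=M_1\oplus\dots\oplus M_q$. It yields a constrained tensor of rank $r$ that is not a sum of $r$ constrained product tensors. This tensor is its own unique minimal approximation of rank $r$, which contradicts (c). □

**Corollary 4.1.** *Let $n_1=\dots=n_k\ge2$. Let $M$ be the space of symmetric or of Hankel tensors ($k\ge2$), or the space of Toeplitz or of traceless matrices ($k=2$). Then there are $W$ and $r$ such that, for every $C\geq 1$, some $A\in M\otimes W$ has minimal approximations of rank $r$, none of them is constrained, and $d_r^M(A)>C\,d_r(A)$.*

*Proof.* By Lemma 2.1 and Theorem 4.1 it is enough to exclude (I). A separable subspace of symmetric tensors has dimension at most one. In the symmetric and Hankel cases, however, $X$ contains the infinitely many nonproportional tensors $(1,\tau,\tau^2,\dots)^{\otimes k}$. The Toeplitz case becomes the Hankel case when one index is reversed.

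If a nonzero space $U_1\otimes U_2$ consists of traceless matrices, then $U_1\ne V_1$. But every nonzero vector is the first factor of a traceless matrix of rank one, and finitely many proper subspaces do not cover $V_1$. □

Note that statement (e) does not depend on the choice of norm. Note also that the three free indices in Theorem 4.2 cannot in general be reduced to two. Let $M$ be the space of diagonal matrices, and let $A=\sum_ie_i\otimes e_i\otimes A_i$ with matrices $A_i$. Grouping the first index with the third and the second with the fourth turns $A$ into a block diagonal matrix, and turns the elements of $\mathcal T_r$ into matrices of rank at most $r$. A best matrix approximation is obtained by truncating the singular value decompositions of the blocks, and it is a sum of at most $r$ constrained product tensors. Thus $d_r^M(A)=d_r(A)$.

Two refinements are left open. We do not know whether (e) can hold for a nonzero $M$ without tensors of rank one. Also, by Theorem 4.1 and Lemma 4.2, a violation of (d) with $d_r(A)$ attained exists whenever $M$ is not an orthogonal direct sum of separable subspaces. For nonseparable sums of this kind we have disproved (c), (d) and (e), but have not shown that the infimum can be attained in a counterexample to (d). No attempt has been made to minimize the ranks in the examples.

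In conclusion, let us see what this means for computations with multilevel Toeplitz matrices. If the row and column indices of each level are merged into one direction, the constraints are separable, and by [18] they may be imposed on the approximation at no cost. If the two indices of a level of size at least two are kept as separate directions, Corollary 4.1 applies to the Toeplitz constraint of that level. Among tensors subject to this constraint, a method that retains both the constraint and the prescribed rank cannot in general be accurate to within any constant factor of the optimum.
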